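# Exact formulas for the mode and median of the Poisson distribution of order $k$ at every integer rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1983 Philippou asked for the modes of the Poisson distribution of order $k\ge2$. For integer values of the rate $\lambda$, a formula had been proved only for $k\le5$. We prove that for every $k\ge2$ and every positive integer $\lambda$ the mode is unique, and that it equals $\mu-\lfloor(3k+5)/8\rfloor$ with the single exception $(k,\lambda)=(6,1)$. Here $\mu$ is the mean. The formula holds more generally when $\mu$ is an integer and $\lambda\ge2$, as conjectured by Mane, and $\lambda\ge1$ suffices if $k\ge10$. We also prove Mane's conjecture that the median equals $\mu-\lfloor(k+4)/8\rfloor$ when $\mu$ is an integer and $\lambda\ge1$. Finally, as $k\to\infty$, we find asymptotically the rate at which the mode leaves zero and the position of every nonzero mode.

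## 1. Introduction

The Poisson distribution of order $k$ arose as a limit law for success runs [2]. It belongs to the compound Poisson family studied by Adelson [1].

**Definition 1.1.** A random variable $X$ has the Poisson distribution of order $k$ with rate $\lambda>0$ if its probability mass function (pmf) is
$$f(n)=e^{-k\lambda}\sum_{n_1+2n_2+\dots+kn_k=n}\frac{\lambda^{n_1+\dots+n_k}}{n_1!\cdots n_k!},\qquad n=0,1,2,\dots$$

We assume $k\ge2$ throughout. The mean is $\mu=\kappa\lambda$, where $\kappa=k(k+1)/2$. A *mode* is a point where $f$ attains its global maximum. The *median* is the least integer $n$ with $\mathbb P(X\le n)\ge\frac12$.

Philippou [3] posed the problem of finding the modes. Georghiou, Philippou and Saghafi [4] placed them between $\lfloor\mu\rfloor-\kappa+1$ and $\lfloor\mu\rfloor$. For integer $\lambda$ and $2\le k\le5$ they proved that the only mode is $\mu-\lfloor k/2\rfloor$, and they observed that this expression fails for $k=6$, $\lambda=2$. Small rates were treated for $k\le4$ in [5, 6]. Mane conjectured that a nonzero mode is at least $\lfloor\mu\rfloor-k$, and derived this in [7] from an unproved monotonicity assumption. From numerical data, Mane also conjectured in [8] that for integer $\mu$
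$$\text{mode}=\mu-a_k\quad(\lambda\ge2),\qquad \text{median}=\mu-b_k\quad(\lambda\ge1),\tag{1.1}$$
where $a_k=\lfloor(3k+5)/8\rfloor$ and $b_k=\lfloor(k+4)/8\rfloor$.

We prove both formulas (Theorems 5.2 and 6.2). We also determine the mode at $\lambda=1$, which solves Philippou's problem for all integer rates (Theorem 5.3). It follows that the mode is unique for every rational $\lambda$. The lower bound studied in [7] is obtained for $\lambda\ge2$, and for all $\lambda$ when $k$ is sufficiently large.

The leading shifts $3k/8$ and $k/8$ are those predicted by the classical cumulant expansions of Haldane [10] and Hall [11]. Such expansions do not decide (1.1) in the stated ranges. For example, let $\lambda=1$ and let $k\equiv6\pmod 8$ be large. The first approximation to the mode is then about $16/256$ away from a rounding boundary, and the next term moves it $15/256$ toward that boundary. We therefore prove sign criteria with explicit errors, uniform in $k$. Twenty-eight small cases are evaluated directly from the recurrence for the pmf.

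Sec. 2 fixes notation, and Sec. 3 contains estimates for contour integrals. Sec. 4 determines the sign of $f(n)-f(n-1)$ near the peak. Secs. 5 and 6 treat the mode and the median, and Sec. 7 records what remains open.

## 2. Basic notation and definitions

Write $p_n=e^{k\lambda}f(n)$ and $d_n=p_n-p_{n-1}$, with $p_n=0$ for $n<0$. We use three known facts.

1. The generating function of $(p_n)$ is $\exp(\lambda(z+\dots+z^k))$, and [1, 4]
$$p_0=1,\qquad np_n=\lambda\sum_{j=1}^kjp_{n-j}.\tag{2.1}$$
2. Every mode is at most $\mu$ [4, Theorem 2.1].
3. The sequence $(p_n)$ is log-concave for $\lambda\ge2$. This is a case of Hansen's theorem [13]: if $(n+1)p_{n+1}=\sum_jr_jp_{n-j}$ with $p_0>0$, and $(r_j)$ is nonnegative and log-concave without internal zeros, then $(p_n)$ is log-concave exactly when $r_0^2\ge r_1$. Here $r_j=\lambda(j+1)$ for $j<k$, and $r_j=0$ otherwise.

**Lemma 2.1.** For $n\ge1$, the function $\lambda^{-(2n-1)/(k+1)}d_n$ is strictly increasing in $\lambda>0$.

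*Proof.* The coefficients of $(z+\dots+z^k)^j$ are symmetric and unimodal about $j(k+1)/2$. So the coefficient of $\lambda^j$ in $d_n$ is nonnegative if $j\ge(2n-1)/(k+1)$, and nonpositive otherwise. For $j=n$ it is positive. ∎

Thus $d_n$ changes sign at most once as $\lambda$ grows, from negative to positive. If it does, we denote the mean at its zero by $\mu_n$.

Define
$$K=k+\tfrac12,\quad h=\frac1{2K},\quad\varepsilon=h^2,\quad t=K\lambda,\quad T=(1-\varepsilon)t=\frac{2\mu}K,\quad s=\frac T3,\quad G=\frac1{\sqrt{2\pi s}}.$$
The variance of $X$ is $sK^2$. Let $J$ take the value $j/K$ with probability proportional to $j^2$, for $1\le j\le k$. The formulas for power sums give $\mathbb EJ^{-1}=\frac32$ and
$$\mathbb EJ=\tfrac{3(1-\varepsilon)}4,\quad \mathbb EJ^2=\tfrac{3-7\varepsilon}5,\quad \mathbb EJ^3=\tfrac{(1-\varepsilon)(1-3\varepsilon)}2,\quad \mathbb EJ^4=\tfrac{3-18\varepsilon+31\varepsilon^2}7.$$
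Put $q(w)=h^{-1}\sinh(hw)$. The cumulant generating function of $(X-\mu)/K$ is
$$F(w)=s\,\mathbb E\frac{e^{Jw}-1-Jw}{J^2}=t\Bigl(\frac{e^w-\cosh hw}{q(w)}-1\Bigr)-\frac{Tw}2.\tag{2.2}$$

Given $J$, let $Y$ be uniform on $(0,J)$. (Up to scale, $Y$ is the increment in the zero bias transformation [12] of $X-\mu$.) Then $\mathbb EY^r=\mathbb EJ^r/(r+1)$, and we put $c=\mathbb EY=3(1-\varepsilon)/8$.

Let $c+Z$ be the midpoint of the cell $(i/K,(i+1)/K)$ containing $Y$. The variable $Y-c-Z$ is uniform on $(-h,h)$ and independent of $Z$. With $M(w)=\mathbb Ee^{wY}$ and $\Psi(w)=\mathbb Ee^{wZ}$, this gives
$$F'=swM=sq\,e^{cw}\Psi.\tag{2.3}$$
We have $\mathbb EZ=0$, $|Z|\le\frac58$, and
$$v=\mathbb EZ^2=\frac{(1-9\varepsilon)(19+5\varepsilon)}{320},\qquad v_3=\mathbb EZ^3=\frac{(1-\varepsilon)(1-9\varepsilon)(7-15\varepsilon)}{1280},$$
$$v_4=\mathbb EZ^4=\frac{(1-9\varepsilon)(1095-17309\varepsilon-10843\varepsilon^2+945\varepsilon^3)}{143360}.$$
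Finally, set
$$\theta=vc-\frac{v_3}2=\frac{(1-\varepsilon)(1-9\varepsilon)(5+3\varepsilon)}{256},\qquad g_k=Kc-\frac12=\frac{6k-5}{16}-\frac3{32K}.$$
Each of $v,v_3,v_4,\theta$ is positive and at most its value at $\varepsilon=0$.

## 3. Inequalities

In this section $T\ge5.45$. Put $Q(y)=h^{-1}\sin(hy)$ and $Q_0=Q(\pi)\le\pi$. Let $\Gamma$ be the upward path formed by the segment $[-i\pi,i\pi]$ and the two *tails*
$$w=x+iy,\qquad x=\log\bigl(Q(|y|)/Q_0\bigr),\qquad\pi\le|y|\le\pi K.$$
Its image under $z=e^{w/K}$ winds once around the origin. Since $\mathbb Ez^X=z^\mu e^F$ and $1-z=-z^{1/2}q/K$, Cauchy's formula gives
$$Kf(n)=\frac1{2\pi i}\int_\Gamma e^{(\mu-n)w/K+F}\,dw,\tag{3.1}$$
$$K^2\bigl(f(n)-f(n-1)\bigr)=-\frac1{2\pi i}\int_\Gamma q\,e^{(\mu-n+1/2)w/K+F}\,dw,\tag{3.2}$$
$$\mathbb P(X\le n)=-\frac1{2\pi i}\int_\Gamma q^{-1}e^{(\mu-n-1/2)w/K+F}\,dw.\tag{3.3}$$
In (3.3) the path is indented to the left of $w=0$.

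### 3.1. The central segment

Write $F(iy)=-A(y)-iC(y)$. By (2.2), $A(\pi)=t$, $A(y)\le sy^2/2$, and $0\le C(y)\le sy^3/8$ for $y\ge0$.

**Lemma 3.1.** For $|y|\le\pi$ we have $A(y)\ge T\log(1+y^2/6)$.

*Proof.* Let $0\le y\le\pi$ and $a=\sqrt{3/5}$. The function $\sin\sqrt u/\sqrt u$ is decreasing and convex on $[0,\pi^2]$, as its Taylor series shows. Since $\mathbb EJ^2\le a^2$, Jensen's inequality gives
$$A'(y)=s\,\mathbb E[J^{-1}\sin Jy]\ge s\,a^{-1}\sin ay.$$
It therefore suffices to show that $D(y)=(1-\cos ay)/a^2-3\log(1+y^2/6)$ is nonnegative.

The derivative $D'$ has the sign of $\log[(1+y^2/6)\sin(ay)/(ay)]$. This expression vanishes at $0$ and is concave in $y^2$, by the product formula for the sine. Hence $D$ takes its minimum at an endpoint. We have $D(0)=0$ and $D(\pi)>2.93-2.92>0$. ∎

For $\varphi$ satisfying $\varphi(\bar w)=\overline{\varphi(w)}$, define the real number
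$$\langle\varphi\rangle=\frac1{2\pi G}\int_{-\pi}^{\pi}\varphi(iy)e^{F(iy)}\,dy.$$
Lemma 3.1, the beta integral, and log-convexity of the gamma function show that $(2\pi G)^{-1}\int_{-\pi}^\pi|y|^re^{-A}dy\le I_r$ for $0\le r\le7$, where
$$I_0=\sqrt{\frac T{T-1}},\qquad I_1=\frac{\sqrt{6T/\pi}}{T-1},\qquad I_{r+2}=\frac{6(r+1)}{2T-r-3}\,I_r.\tag{3.4}$$
Each $T^{r/2}I_r$ decreases in $T$.

The bound $A\le sy^2/2$ gives $(2\pi G)^{-1}\int_{-\pi}^\pi e^{-A}dy\ge0.9999$. Using $\cos u\ge1-u^2/2$, we obtain for real $\eta$
$$\langle e^{\eta w}\rangle\ge0.9999-\tfrac12\Bigl(\eta^2I_2+\tfrac14|\eta|sI_4+\tfrac1{64}s^2I_6\Bigr).\tag{3.5}$$
As $T\to\infty$, the constant $0.9999$ may be replaced by $1-o(1)$. For $\varphi$ analytic on the segment, integration by parts gives
$$|\langle swM\varphi+\varphi'\rangle|\le|\varphi(i\pi)|\,e^{-T}/(\pi G).\tag{3.6}$$

### 3.2. The tails

Put $\xi=Q(6.15)/Q_0$. Both $Q_0$ and $\xi$ increase with $k$. Lower bounds for $(Q_0,\xi)$ are
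$$(2.938,\,1.603)\ \text{ if }k\ge2,\qquad(3.037,\,1.774)\ \text{ if }k\ge3,\qquad(3.135,\,1.946)\ \text{ if }k\ge14.\tag{3.7}$$

**Lemma 3.2.** Let $r\in\{-1,0,1\}$, let $\gamma$ be real, and suppose $\beta=T/2-\gamma-r\ge2.8$. Put $c_\beta=2/3$ if $\beta<4$, and $c_\beta=0.48$ otherwise. Then
$$\frac1{2\pi}\int_{\rm tails}|q^re^{\gamma w+F}|\,|dw|\le\tau_r:=\frac{1.06\,c_\beta Q_0^{r+1}}\pi\Bigl(e^{-T}+\xi^{1-\beta}e^{-T(1-1/Q_0)}\Bigr).$$

*Proof.* By symmetry, consider the upper tail. There $x\ge0$, so $\operatorname{Re}(\cosh(hw)/q)\ge0$. Also $|q|^2=Q^2+h^{-2}\sinh^2hx$ and $x\le Q/(eQ_0)$, whence $Q\le|q|\le1.008\,Q$. Since $0\le x'\le1/y$, we have $|dw|\le1.05\,dy$.

Everywhere on the tail, $\operatorname{Re}(e^w/q)\le1/Q_0$. For $\pi\le y\le6.15$ this real part is nonpositive. Indeed, it has the sign of $\cos y\operatorname{Re}q+\sin y\operatorname{Im}q$, where $\operatorname{Im}q>0$ and
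$$0\le\frac{\operatorname{Re}q}{\operatorname{Im}q}=\frac{\tanh hx}{\tan hy}\le\frac{\log(y/\pi)}y\le\frac1{e\pi}<|\tan6.15|.$$
By (2.2), $\operatorname{Re}F\le-T-Tx/2$ for $y\le6.15$, and $\operatorname{Re}F\le-T(1-1/Q_0)-Tx/2$ beyond.

It remains to integrate $(Q/Q_0)^{-\beta}$ from $y_0=\pi$ and from $y_0=6.15$. Put $\sigma=\sin hy_0$ and $b=\cos hy_0$. The substitution $u=\sigma\cot hy$ gives
$$\int_{y_0}^{\pi K}\Bigl(\frac{Q(y_0)}{Q(y)}\Bigr)^\beta dy=Q(y_0)\int_0^b(\sigma^2+u^2)^{\beta/2-1}du.$$
The last integral decreases in $\beta$. For $2\le\beta\le4$, Jensen's inequality bounds it by $b(1-2b^2/3)^{\beta/2-1}$. This is below $2/3$ for $\beta=2.8$ and below $0.48$ for $\beta=4$. ∎

## 4. Probability mass function

Define $\eta_*=\theta/(s+v)$, so that $0<\eta_*\le15/(256t)$.

**Proposition 4.1.** Let $k\ge3$ and $\eta=(\mu-n-g_k)/K$. Assume one of the following.

- (A) $T\ge8.8$ and $|\eta|\le0.225$, with $E=1.15$.
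- (B) $T\ge11.4$ and $|\eta|\le0.225$, with $E=0.17$.
- (C) $T\ge14.4$, $k\ge14$ and $|\eta|\le0.07$, with $E=0.038$.

If $|\eta-\eta_*|>ET^{-3/2}$, then $d_n$ is nonzero and has the sign of $\eta-\eta_*$.

*Proof.* The exponent in (3.2) is $\gamma w+F$, where $\gamma=c+\eta$. We subtract from the integrand an exact derivative that cancels it to high order.

*Step 1: the identity.* Put $\alpha=v^2/4-v_4/24$ and
$$P_0=1-\tfrac12vw^2-\tfrac16v_3w^3+\alpha w^4,\qquad P_1=v-\theta w,\qquad P=P_0+P_1/s.$$
Let $\tilde P=P-1-v/s$ and $\rho=P_0'+wMP_1$. For $\varphi=e^{\eta w}P$, eq. (2.3) gives
$$swM\varphi+\varphi'=sqe^{\gamma w}+sqe^{\gamma w}(\Psi P_0-1)+e^{\eta w}\bigl[\rho+\eta_*\tilde P+(\eta-\eta_*)P\bigr].\tag{4.1}$$
In the following estimates $w=iy$, $|y|\le\pi$ and $\varepsilon\le1/49$.

*Step 2: the factor $\Psi P_0-1$.* Expansion in $\varepsilon$, with the coefficients rounded for display, gives
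$$4\alpha=0.002252-0.03002\varepsilon+0.0839\varepsilon^2+0.031\varepsilon^3+0.030\varepsilon^4.$$
So $0<\alpha<0.00057$. Let $\Psi_j$ be the Taylor polynomial of $\Psi$ of degree $j$. Then
$$\Psi P_0-1=(\Psi-\Psi_4)-\tfrac12vw^2(\Psi-\Psi_2)+(\alpha w^4-\tfrac16v_3w^3)(\Psi-1).$$
Taylor's theorem gives
$$|\Psi-\Psi_4|\le\frac58\cdot\frac{v_4|y|^5}{120},\qquad|\Psi-\Psi_2|\le\frac{v_3|y|^3}6+\frac{v_4y^4}{24},\qquad|\Psi-1|\le\frac{vy^2}2.$$
Therefore
$$|\Psi P_0-1|\le\Bigl(\frac{v_4}{192}+\frac{vv_3}6\Bigr)|y|^5+\frac{v^3}8y^6\le0.000094|y|^5+0.000027y^6.$$

*Step 3: the term $\rho$.* The choice of $\theta$ makes $\rho$ vanish to third order at $0$. Its cubic coefficient is, again with rounded coefficients,
$$4\alpha+\tfrac12v\,\mathbb EY^2-\theta c=0.000866-0.01958\varepsilon+0.1001\varepsilon^2+0.047\varepsilon^3+0.069\varepsilon^4.$$
This lies in $(0,0.00087)$. Next,
$$(MP_1)'''=\mathbb E\bigl[(vY-3\theta-\theta wY)Y^2e^{wY}\bigr].$$
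Since $Y\le1$ and $v-3\theta=(1-9\varepsilon)(1+50\varepsilon+45\varepsilon^2)/1280>0$, we have
$$\mathbb E\,Y^2|vY-3\theta|\le v\,\mathbb E(Y^2-Y^3)+(v-3\theta)\mathbb EY^2\le(1-9\varepsilon)(0.00461+0.012\varepsilon)\le0.00461.$$
Thus $|(MP_1)'''|\le0.00461+\theta|y|/8$. Three integrations yield
$$|\rho|\le0.00087|y|^3+0.00077y^4+0.00011|y|^5.$$

*Step 4: the total error.* We have $|q|\le|y|$, $|P(i\pi)|\le1.5$, and
$$|\langle e^{\eta w}\tilde P\rangle|\le\Pi:=0.0196I_1/s+0.0297I_2+0.00092I_3+0.00057I_4.$$
Put $B=\langle e^{\eta w}P\rangle$. Combining (3.2), (3.6), (4.1) and Lemma 3.2 gives
$$\Bigl|\frac{sK^2}G\bigl(f(n)-f(n-1)\bigr)-(\eta-\eta_*)B\Bigr|\le R_1+R_2,$$
where
$$R_1=0.00087I_3+0.00077I_4+0.00011I_5+s(0.000094I_6+0.000027I_7)+0.0196\,\Pi/s,$$
$$R_2=(s\tau_1+0.5e^{-T})/G.$$

In $\tau_1$, use (3.7) and $Q_0^2\le\pi^2$. Take $\gamma\le0.6$ in cases (A) and (B), and $\gamma\le0.445$ in case (C). Take $c_\beta=2/3$ in case (A), and $0.48$ otherwise. For $B$, use (3.5) and $B\ge\langle e^{\eta w}\rangle-\Pi$.

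The resulting bounds for $T^{3/2}R_1$ and $T^{3/2}R_2$ decrease in $T$, and the bound for $B$ increases. Evaluating them at the least admissible $T$ gives the following values.

| case | $T^{3/2}R_1\le$ | $T^{3/2}R_2\le$ | $B\ge$ |
|---|---|---|---|
| (A) | 0.050 | 0.84 | 0.80 |
| (B) | 0.036 | 0.11 | 0.87 |
| (C) | 0.0286 | 0.0068 | 0.937 |

For instance, at $T=14.4$ the rounded values of $I_1,\dots,I_7$ are $0.39136$, $0.24108$, $0.18937$, $0.18233$, $0.19934$, $0.25091$, $0.34500$. In every row $R_1+R_2<BET^{-3/2}$, which proves the claim. ∎

**Corollary 4.2.** For $k\ge3$ and $n\ge5k$, the number $\mu_n$ exists and satisfies $|\mu_n-n-g_k|<0.06K$. Moreover, with an absolute implied constant,
$$\mu_n=n+g_k+\frac{3\theta K^2}{2n}+O\bigl(K^{5/2}n^{-3/2}\bigr).$$

*Proof.* For $|\eta|\le0.06$ we have $T=(2n-1)/K+2(c+\eta)>8.8$, so $\eta_*+1.15T^{-3/2}<0.051$. By case (A), $d_n$ is negative at $\eta=-0.06$ and positive at $\eta=0.06$. At its zero, $|\eta-\eta_*|\le1.15T^{-3/2}$. Now use $T=2n/K+O(1)$. ∎

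## 5. Mode

### 5.1. The exact formula

Table 1 lists nine cases evaluated from (2.1). In each of them, $p_n$ is nondecreasing for $n\le m$ and strictly decreasing for $m\le n\le\mu$. The displayed values and fact 2 then show that $m$ is the only mode.

| $k$ | $\mu$ | $m$ | $p_{m-1}$ | $p_m$ | $p_{m+1}$ |
|---|---|---|---|---|---|
| 3 | 12 | 11 | 30.46 | 30.73 | 29.88 |
| 3 | 13 | 12 | 48.33 | 48.64 | 47.36 |
| 3 | 14 | 13 | 76.76 | 77.18 | 75.38 |
| 3 | 15 | 14 | 122.18 | 122.91 | 120.17 |
| 4 | 20 | 18 | 152.68 | 154.84 | 154.34 |
| 6 | 21 | 18 | 16.89 | 17.07 | 17.04 |
| 7 | 28 | 25 | 37.22 | 37.40 | 37.30 |
| 8 | 36 | 33 | 83.96 | 84.08 | 83.79 |
| 9 | 45 | 41 | 192.55 | 193.15 | 193.07 |

*Table 1. Values are rounded to two decimals. The last four rows have $\lambda=1$.*

Let $N_k=2\kappa$ for $2\le k\le9$, and $N_k=\kappa$ for $k\ge10$.

**Proposition 5.1.** If $\mu=N$ is an integer and $N\ge N_k$, then $d_{N-a_k}>0>d_{N-a_k+1}$.

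*Proof.* The two values of $\eta$ are $\eta_+=(a_k-g_k)/K$ and $\eta_-=\eta_+-1/K$. Since $(3k-2)/8\le a_k\le(3k+5)/8$,
$$K\eta_+\ge\frac1{16}+\frac3{32K},\qquad K\eta_-\le-\frac1{16}+\frac3{32K}.$$
In particular $\eta_-<0<\eta_+$ and $|\eta_\pm|<1/K$.

*Case $k\ge14$.* Here $T\ge(1-\varepsilon)K>14.4$, so (C) applies, and $KET^{-3/2}<0.0381/\sqrt K$. By the arithmetic–geometric mean inequality,
$$K(\eta_+-\eta_*)\ge\frac1{256}+\frac3{32K}>\frac{0.0382}{\sqrt K}.$$
Also $K(\eta_--\eta_*)<-0.056$. Both signs follow.

*Case $3\le k\le13$.* Direct evaluation gives $|\eta_\pm|\le0.225$, $\eta_+\ge0.0118$ and $\eta_-\le-0.0055$. The extreme cases are $k=3$, $6$ and $9$, respectively. If $T\ge11.4$, then $\eta_*<0.0052$ and $0.17T^{-3/2}<0.0045$, so (B) suffices.

If $T<11.4$, then $k\in\{3,4,5,10\}$. Outside Table 1 we have $T>9.1$, and we use (A). For these four orders $\eta_+>0.054>\eta_*+1.15T^{-3/2}$. For $\eta_-$ there are three checks.

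- For $k=3$ and $k=5$, we have $\eta_-<-0.099$.
- For $k=10$, we have $\eta_-<-0.04$, while $T>10.4$ gives $1.15T^{-3/2}<0.035$.
- For $k=4$, we have $\eta_-=-1/27$, which suffices if $T\ge10$. Otherwise $9.3<T<10$, so $\eta_*>0.005$ and $1.15T^{-3/2}<0.041$.

*Case $k=2$.* As noted in [4], eq. (2.1) gives $3d_N=-2d_{N-1}$. Log-concavity excludes $d_{N-1}<0<d_N$. If both differences vanished, eq. (2.1) at $N-1$ and $N-2$ would give
$$p_{N-3}/p_{N-2}=1-1/(2\lambda),\qquad p_{N-4}/p_{N-2}=1-3/(4\lambda).$$
Then $p_{N-3}^2\ge p_{N-2}p_{N-4}$ would force $\lambda\le1$, a contradiction. ∎

**Theorem 5.2.** Let $N\ge N_k$ be an integer and $m=N-a_k$. Then $N<\mu_{m+1}<N+1$, and the set of modes is
$$\{m\}\ \text{ if }N\le\mu<\mu_{m+1},\qquad\{m,m+1\}\ \text{ if }\mu=\mu_{m+1},\qquad\{m+1\}\ \text{ if }\mu_{m+1}<\mu\le N+1.$$
In particular, the first formula in (1.1) holds for every $k\ge2$.

*Proof.* We first show that
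$$d_n\ge0\quad\text{for all }n\le N_k-a_k\text{ when }\mu=N_k.\tag{5.1}$$
For $k\le9$ this follows from Proposition 5.1 and log-concavity.

For $k\ge10$ we use induction on $k$ at $\lambda=1$, starting from the last row of Table 1. Passing from order $k-1$ to order $k$ multiplies the generating function of $(d_n)$ by $\exp(z^k)$, whose coefficients are nonnegative. Hence $d_n\ge0$ for $n\le\kappa-k-a_{k-1}$. Proposition 5.1 covers $n=\kappa-a_k$.

For an intermediate $n$, consider the mean $n+a_k+1$, which lies in $[\kappa-k+2,\kappa]$. At this mean, $T\ge\max(8.95,\,0.85K)$ and $1/K<\eta<2/K$. Consequently
$$\eta_*+1.15T^{-3/2}<0.45/T<\eta.$$
Case (A) gives $d_n>0$, and by Lemma 2.1 this persists at mean $\kappa$. This proves (5.1).

Now let $N\le\mu\le N+1$. Lemma 2.1, eq. (5.1) and Proposition 5.1 show that $d_n\ge0$ for $n<m$, that $d_m>0$, and that $d_n<0$ for $n\ge m+2$. They also show that $d_{m+1}$ changes sign exactly once, inside $(N,N+1)$. ∎

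**Theorem 5.3.** For every $k\ge2$ and every positive integer $\lambda$, the mode is unique. It equals
$$\frac{k(k+1)}2\,\lambda-\Bigl\lfloor\frac{3k+5}8\Bigr\rfloor$$
unless $(k,\lambda)=(6,1)$. In that case it is $18$, whereas the formula gives $19$.

*Proof.* Theorem 5.2 leaves only $\lambda=1$ with $k\le9$. For $k\le5$ we have $a_k=\lfloor k/2\rfloor$, and the result of [4] quoted in Sec. 1 applies. The other four cases are in Table 1. ∎

**Corollary 5.4.** For $k\ge2$ and every rational $\lambda>0$, the mode is unique.

*Proof.* If $m<n$ are both modes, then $\lambda$ is a root of $n!(p_n-p_m)$. This polynomial is monic with integer coefficients. So $\lambda$ is an integer, contrary to Theorem 5.3. ∎

### 5.2. Large orders and arbitrary rates

Since $p_0=1$ and every other $p_n$ increases with $\lambda$, there is a number $\hat\lambda_k$ such that zero is the only mode exactly when $\lambda<\hat\lambda_k$. This is the rate of the *first double mode* studied in [9].

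**Theorem 5.5.** As $k\to\infty$,
$$k\hat\lambda_k=\log k+\tfrac12\log\log k+\tfrac12\log(2\pi/3)+o(1).$$
Uniformly for $\lambda\ge\hat\lambda_k$, every nonzero mode $m$ satisfies
$$\mu-m=\frac{3k}8+\frac{15}{256\lambda}+O\bigl(1+k^{-1/2}\lambda^{-3/2}\bigr)=\frac{3k}8+O\Bigl(\frac k{\log k}\Bigr).$$

*Proof.* The variable $X$ is a sum of a Poisson number of independent jumps, each uniform on $\{1,\dots,k\}$. Conditioning on all jumps but the last gives
$$f(n)\le k^{-1}\,\mathbb P(X<n+k)\qquad(n\ge1).\tag{5.2}$$
A nonzero mode therefore forces $e^{-k\lambda}\le1/k$. Hence $k\lambda\ge\log k$ and $T\to\infty$.

By (3.1), (3.4), (3.5) and Lemma 3.2, $f(n)\sim G/K$ uniformly for $0\le\mu-n\le K$. For $1\le n\le\mu/2$, eq. (5.2) and Chebyshev's inequality give $f(n)=O(1/(KT))=o(G/K)$. Thus $m>\mu/2\ge5k$ for large $k$.

Since $d_m\ge0\ge d_{m+1}$, we have $\mu_m\le\mu\le\mu_{m+1}$. Corollary 4.2 and the identity $2\mu=(1-\varepsilon)\lambda K^2$ now give the second assertion. In particular $f(m)\sim G/K$.

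At $\lambda=\hat\lambda_k$ we have $f(m)=e^{-k\lambda}$, so
$$k\lambda=\log k+\tfrac12\log(2\pi k\lambda/3)+o(1).$$
This implies $k\lambda\sim\log k$, and then the first assertion. ∎

**Remark 5.6.** The mean at the first double mode thus grows like $\frac12k\log k$. The power law $k^{9/8}$, fitted in [8, 9] to data for $k\le10^4$, does not persist.

## 6. Median

Put $\gamma_0=(1-\varepsilon)/8$.

**Proposition 6.1.** Suppose $\gamma=(\mu-n-\frac12)/K$ lies in $[0,\frac13]$. Then $\frac12-\mathbb P(X\le n)$ is nonzero and has the sign of $\gamma-\gamma_0$ in each of the following cases.

- (a) $T\ge5.45$ and $|\gamma-\gamma_0|>0.03$.
- (b) $T\ge7.5$ and $|\gamma-\gamma_0|>0.011$.
- (c) $T\ge11.4$ and $|\gamma-\gamma_0|>0.053/T$.

*Proof.* *Step 1: a factorization.* Given $J$, let $V$ have density $2(J-x)/J^2$ on $(0,J)$. Its mean is $2\gamma_0$, and its unconditional density is at most $2\mathbb EJ^{-1}=3$. For $U=V-2\gamma_0$ we find
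$$u_2=\mathbb EU^2=\frac3{80}-\frac{13\varepsilon}{120}-\frac{\varepsilon^2}{16},\qquad\mathbb EU^3=\frac{(1-\varepsilon)^2(1-5\varepsilon)}{160}.$$
Hence $\mathbb E|U|^3\le\frac1{160}+6\int_0^{1/4}x^3dx<0.01211$.

With $L(w)=\mathbb Ee^{wU}$, eq. (2.2) reads $F=\frac12sw^2e^{2\gamma_0w}L$. On the central segment $|L|\ge1-u_2\pi^2/2>0.8149$. So the function
$$\chi_\gamma=\frac{e^{\gamma w}}q-\frac{F'}{2F}=\Bigl(\frac{e^{\gamma w}-1}w-\gamma_0\Bigr)+e^{\gamma w}\Bigl(\frac1q-\frac1w\Bigr)-\frac{L'}{2L}\tag{6.1}$$
is analytic there.

*Step 2: the pole.* As $w$ traverses the indented segment, $\zeta=F(w)$ goes once clockwise around $0$. It begins and ends on $\operatorname{Re}\zeta=-t$. Adding two horizontal rays to $-\infty$ makes $\int e^\zeta d\zeta/\zeta=-2\pi i$, and each ray contributes at most $e^{-T}/T$. Therefore (3.3) gives
$$\bigl|\tfrac12-\mathbb P(X\le n)-G\langle\chi_\gamma\rangle\bigr|\le\tau_{-1}+\frac{e^{-T}}{2\pi T}.\tag{6.2}$$

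*Step 3: the value at $\gamma_0$.* We have $\chi_{\gamma_0}(0)=0$. The derivative at $0$ is $\ell=\gamma_0^2/2-\varepsilon/6-u_2/2$, and $|\ell|\le0.016$ because $\varepsilon\le1/25$.

For $w=iy$ and $\gamma=\gamma_0$, the three terms in (6.1) differ from their linear parts by at most
$$\frac{\gamma_0^3y^2}6,\qquad\frac{\gamma_0\varepsilon y^2}6+0.021\varepsilon^2|y|^3,\qquad\frac{y^2\,\mathbb E|U|^3+u_2^2|y|^3}{4\cdot0.8149}.$$
The second bound uses $0\le1/\sin x-1/x-x/6\le0.021x^3$ on $(0,\pi/5]$. The third follows from $L'-u_2wL=(L'-u_2w)-u_2w(L-1)$.

Since $|M-1|\le c|y|$, we obtain $|\chi_{\gamma_0}-\ell wM|\le0.0125y^2$. Eq. (3.6) with $\varphi=1$ then gives
$$|\langle\chi_{\gamma_0}\rangle|\le0.0125I_2+0.016e^{-T}/(\pi sG).\tag{6.3}$$

*Step 4: the dependence on $\gamma$.* On the segment, $1\le w/q\le1.07$. Also $1-\cos(\gamma y-C)\le y^2/18+0.725|C|$, because $\gamma y$ and $C$ have the same sign. Hence
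$$\partial_\gamma\langle\chi_\gamma\rangle=\langle we^{\gamma w}/q\rangle\ge B':=0.9999-1.07\,(I_2/18+0.091sI_3).$$

By (3.7), $\tau_{-1}\le0.225e^{-T}+0.264e^{-0.895T}$. The error in (6.2) divided by $G$, plus the bound (6.3), is therefore at most
$$R'=0.0125I_2+0.6\sqrt T\,e^{-0.895T}.$$
The quantity $TR'/B'$ decreases in $T$. At $T=5.45$, $7.5$ and $11.4$, the ratio $R'/B'$ is below $0.03$, $0.011$ and $0.053/11.4$, respectively. The claim follows. ∎

**Theorem 6.2.** If $k\ge2$, $\lambda\ge1$ and $\mu=N$ is an integer, then the median is $N-\lfloor(k+4)/8\rfloor$.

*Proof.* We show that
$$\mathbb P(X\le N-b_k-1)<\tfrac12<\mathbb P(X\le N-b_k).$$
The corresponding values of $\gamma$ are $\gamma_\pm=(b_k\pm\frac12)/K$, and $\gamma_+\le\frac13$. Since $K\gamma_0=(2k+1)/16-1/(32K)$,
$$K(\gamma_+-\gamma_0)>\frac1{16},\qquad K(\gamma_0-\gamma_-)\ge\frac1{16}-\frac1{32K}.$$
For $k\ge11$, case (c) applies.

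The value $\gamma_-$ is negative only for $k=2,3$. For these orders we prove the second inequality at the larger mean $N+\frac12$, where $\gamma=0$. This suffices because $\mathbb P(X\le N)$ decreases with $\lambda$.

For $k=2$ with $N\ge7$, and for $5\le k\le9$, both distances from $\gamma_0$ exceed $0.033$, so (a) applies. For $k=3$ with $N\ge14$, for $k=4$ with $N\ge17$, and for $k=10$, they are at least $1/81$, so (b) applies.

Nineteen cases remain, and (2.1) gives the following bounds.

| $k$ | $N$ | $\mathbb P(X\le N-b_k-1)$ | $\mathbb P(X\le N-b_k)$ |
|---|---|---|---|
| 2 | $3,\dots,6$ | $<0.476$ | $>0.598$ |
| 3 | $6,\dots,13$ | $<0.496$ | $>0.566$ |
| 4 | $10,\dots,16$ | $<0.446$ | $>0.503$ |

This completes the proof. ∎

## 7. Conclusion

Theorems 5.3 and 6.2 give the mode and median for every order $k\ge2$ and every integer rate. For all real $\lambda\ge2$, and for $\lambda\ge1$ when $k\ge10$, Theorem 5.2 shows that the mode advances by one step between consecutive integer means. In that range there are no triple modes, and every mode is at least $\lfloor\mu\rfloor-a_k$. This sharpens the bound $\lfloor\mu\rfloor-k$ of [7].

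At smaller noninteger rates we have not obtained an exact formula. There the bound of [7] follows from Theorem 5.5 for all sufficiently large $k$, and from Corollary 4.2 for all modes $m\ge5k$ with $k\ge3$. Its remaining cases, and the possibility of triple modes at small irrational rates, are not settled here.
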